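# On the Self-Repair of Graph Neural Networks Under Bit Flips

Claude

*Autonomous unpublished manuscript*

## Abstract

Known bounds for bit-flip attacks on the expressivity of Graph Neural Networks (GNNs) count the flips that make one layer non-injective. We determine how much of this damage can survive the subsequent layers. Consider a $k$-layer GNN on unlabeled graphs and two nodes that the Weisfeiler-Leman (WL) algorithm first separates in round $t\ge3$. To give them equal embeddings in every layer of a Graph Isomorphism Network (GIN), an attacker must cause $k-t+1$ embedding collisions. If GIN's parameter $\epsilon$ is fixed to zero, this number drops to $\lceil (k-t+1)/(t-2)\rceil$. Both lower bounds are attained. Under a linear independence condition, they are also exact for bit flips in the output weights of each layer. The two architectures are equally expressive without faults, yet one flip costs the first a single layer and can cost the second about half its depth. We extend the separation to graph-level readouts. Finally, once WL has converged, even the second architecture repairs $f$ collisions in one layer within $O(f)$ further layers, independently of the graph size.

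## 1 INTRODUCTION

A message-passing GNN matches the WL algorithm if all its layers are injective (Xu et al., 2019). Bit-flip attacks (BFAs) on the stored weights can destroy this injectivity. Kummer, Gansterer and Kriege (2025a) showed that $O(dmb)$ flips merge two nodes whose inputs to a layer differ in $d$ coordinates, where $m$ is the layer width and $b$ the bit width. For two graphs whose WL color multisets differ in $e$ elements, their bound is $O(edmb)$.

As they point out, these attacks violate only a *sufficient* condition for expressivity. An actual loss is guaranteed when the last layer is attacked and the readout uses that layer alone. Otherwise, later layers may reconstruct what was lost, and GIN's usual readout sees every layer. We ask how far the guarantee can be extended: how often must an attacker merge two embeddings before a distinction disappears from the whole network?

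**Related Work** Kummer et al. (2024) give a graph on which the second layer of a GNN compensates for a non-injective first layer. Kummer et al. (2025b) show that label information removed in the first layer can be lost permanently. Neither work bounds the extent of recovery. The closest general result we know is due to Bause and Kriege (2022). They show that non-injective color updates reach the stable coloring of an $n$-node graph within $n-1$ rounds, provided that each round makes progress and separated nodes are never merged again. An attacker respects neither condition.

Aamand et al. (2022) and Amir et al. (2023) use random or generic weights to avoid collisions, whereas we study what follows a collision. Bacellar et al. (2026) analyze numerical error under random flips. Our construction borrows the parity gadget of Cai et al. (1992) and the idea of simulating monotone circuits by refinement (Grohe, 1999).

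**Contribution** We compare GIN with its variant for $\epsilon=0$. This variant is called GIN-0 by Xu et al. (2019) and DS by Kummer et al. (2025a), whose Equation (1) defines it. For a pair first separated in WL round $t$, the least cost of hiding it from all $k$ layers is as follows.

| | GIN | DS |
|---|---|---|
| Nodes, $t\ge3$ | $k-t+1$ | $\left\lceil\frac{k-t+1}{t-2}\right\rceil$ |
| Graphs, $t\ge4$ | $k-t+1$ | between $\frac{k-t+1}{t-1}$ and $\left\lceil\frac{k-t+1}{t-3}\right\rceil$ |

The lower bounds hold on every unlabeled dataset. The DS examples are connected graphs of polynomial size, and the same merges defeat every choice of weights. We also determine the worst-case recovery time after an attack on a single layer, exactly in general and up to a constant factor after WL has converged.

### 1.1 Preliminaries

Graphs are finite, simple, undirected and, unless stated otherwise, unlabeled. We identify a finite dataset $D$ with the disjoint union of its graphs. It has node set $V$, order $n$ and adjacency matrix $\mathbf A$. We write $N(v)$ for the neighborhood of $v$ and $N[v]=N(v)\cup\{v\}$.

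**The Weisfeiler-Leman Algorithm** Let $\mathcal Q$ be a partition of $V$ with $|\mathcal Q|$ classes. The partition $R(\mathcal Q)$ groups nodes $v$ by their own class together with the multiset of classes in $N(v)$. The partition $R_0(\mathcal Q)$ groups them only by the multiset of classes in $N[v]$. Both operators preserve the refinement order.

The WL partitions are $\mathcal P_0=\{V\}$ and $\mathcal P_{t+1}=R(\mathcal P_t)$, and their classes are called *colors*. A pair of nodes has *level* $t$ if their colors first differ in round $t$. A pair of graphs has level $t$ if their color multisets first differ in round $t$. The following fact is folklore.

**Lemma 1 (Equivalence without faults).** *For all $t\ge0$, we have $R_0(\mathcal P_t)=\mathcal P_{t+1}$.*

**Graph Neural Networks** Starting from $\mathbf h_v^{(0)}=1$, a GIN computes

$$\mathbf h_v^{(j)}=\mathrm{MLP}^{(j)}\Big((1+\epsilon^{(j)})\,\mathbf h_v^{(j-1)}+\sum_{u\in N(v)}\mathbf h_u^{(j-1)}\Big),\qquad 1\le j\le k,$$

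in exact arithmetic. The argument of the multi-layer perceptron (MLP) is the *aggregate* of $v$. A DS network has $\epsilon^{(j)}=0$ throughout. The *concatenated readout* of a graph $G$ lists the sums $\sum_{v\in V(G)}\mathbf h_v^{(j)}$ for $0\le j\le k$.

Let $\mathcal Q_j$ be the partition of $V$ by the embeddings at layer $j$. A layer *hides* two nodes if their embeddings agree. It hides two graphs if their multisets of embeddings agree.

## 2 BIT FLIPS AND SELF-REPAIR

We first define the cost of an attack and then treat nodes, graphs and special cases. All proofs are in Appendix A.

**Definition 1 (Collisions).** *The number of collisions at layer $j$ is $f_j=|R(\mathcal Q_{j-1})|-|\mathcal Q_j|$ for GIN and $f_j=|R_0(\mathcal Q_{j-1})|-|\mathcal Q_j|$ for DS.*

Thus $f_j$ counts the merges of two classes that turn the best possible output of the layer into its actual output. To count bits as well, we adapt the linear independence condition of Kummer et al. (2025a, Proposition 1) and impose it on the whole dataset. We call the last weight matrix of an MLP its *output matrix*.

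**Definition 2 (Independent GNN).** *A GNN is independent on $D$ if every embedding carries a fixed coordinate $1$ in addition to the MLP output, and the following hold for each $j$, whatever bits are flipped in earlier output matrices.*

1. *The intact layer $j$ maps the distinct aggregates occurring on $D$ to linearly independent embeddings.*
2. *For GIN, nodes with equal aggregates have equal embeddings at layer $j-1$.*

We say that an attack has *cost at most $F$* in either of two models.

- **Collision model.** The network and the changes to its parameters are arbitrary, and the attacked network satisfies $\sum_j f_j\le F$.
- **Flip model.** The network is independent, and at most $F$ bits of its output matrices are flipped. The activation and number format are arbitrary, provided all values stay finite.

Our lower bounds hold in both models. The next lemma turns any pattern of merges into an example for both.

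**Lemma 2 (One flip per collision).** *Let $\mathcal Q_0=\{V\}$, and let $\mathcal Q_j$ arise from $R(\mathcal Q_{j-1})$ by $f_j$ merges for $1\le j\le k$. There is an independent ReLU GIN with $n\times n$ integer output matrices in which flipping $f_j$ bits at each layer $j$ produces these partitions. The same holds for DS with $R_0$ in place of $R$.*

### 2.1 Node Level Expressivity

Merging two nodes also corrupts the inputs of their neighbors, so one collision can erase many later distinctions. In GIN, it nevertheless spoils at most one layer.

**Theorem 1 (Node-level bound, GIN).** *Let $2\le t\le k$. After an attack of cost at most $F$ on a GIN, at most $F$ of the layers $t,\dots,k$ hide any pair of nodes of level at most $t$. In particular, hiding a pair of level $t$ in all layers costs at least $k-t+1$. This cost is attained on disjoint unions of paths.*

The proof arranges the information computed by WL into one level per round. A collision damages at most one level. Each layer keeps the levels that are present and rebuilds the lowest missing one.

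A DS layer also rebuilds the lowest missing level, but it need not keep the others. Without faults, it infers a node's own color from its neighborhood by Lemma 1. After a collision, this inference can fail.

**Theorem 2 (Node-level bound, DS).** *Let $3\le t\le k$ and $F^*=\lceil (k-t+1)/(t-2)\rceil$.*

1. *After an attack of cost at most $F$ on a DS network, each pair of nodes of level $t$ is hidden in at most $(t-2)F$ of the layers $t,\dots,k$.*
2. *There is a connected graph with $O(tk^2)$ nodes, containing a pair $u,v$ of level $t$ and nodes $a,a'$, with the following property. Every DS network that hides $a,a'$ in the layers $t-2,\,2(t-2),\dots,F^*(t-2)$ hides $u,v$ in all layers.*

*Consequently, the least cost of hiding a pair of level $t$ in all layers, over all datasets and DS networks, is exactly $F^*$.*

For $k=2t-3$, one flip can therefore achieve against DS what requires $t-2$ flips against every independent GIN.

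The graph simulates a circuit that separates $u$ from $v$ only after $a$ and $a'$ have been separated in $t-2$ consecutive layers. The difficulty is that circuit wires have a direction, while undirected edges also carry information backwards. We give all parts of the circuit identical feedback and route the resulting imbalance of edges to a distant boundary.

### 2.2 Graph Level Expressivity

Exchanging the endpoints of two edges turns the hidden nodes into a hidden pair of graphs.

**Theorem 3 (Graph-level bounds).** *Let $4\le t\le k$.*

1. *Hiding two graphs of level $t$ in all layers of a GIN costs at least $k-t+1$, and this cost is attained.*
2. *For DS, it costs at least $(k-t+1)/(t-1)$.*
3. *Let $F'=\lceil (k-t+1)/(t-3)\rceil$. There are connected graphs $G,H$ of level $t$ and equal order $O(tk^2)$, and nodes $a,a'$ of $G$, with the following property. Every DS network that hides $a,a'$ in the layers $t-3,\,2(t-3),\dots,F'(t-3)$ hides $G,H$ in all layers. In particular, cost $F'$ is attained.*

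*In the flip model, both lower bounds hold even if the attacker only has to equalize the concatenated readouts.*

This delimits the possible extensions of the bounds of Kummer et al. (2025a). For GIN with concatenated readout, no bound depending only on $e,d,m,b$ guarantees a loss through flips in the output matrices. On a fixed dataset these quantities stay bounded for the networks of Lemma 2, while the required number of flips grows with $k$.

For DS, $F'$ applications of their *node-level* attack, at $O(dmb)$ flips each, make $G$ and $H$ indistinguishable for any weights. If $k\le2t-4$, one application suffices.

### 2.3 Special Cases

**Attacks on a Single Layer** Suppose that layer $j$ has at most $f$ collisions, where $f\ge1$, and that no other layer has any. The *recovery time* is the least $r\ge0$ such that $\mathcal Q_{j+r}$ refines $\mathcal P_j$, assuming enough layers follow. It is the relevant quantity when only the last layer is read out.

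**Theorem 4 (Recovery time).** *Let $j\ge3$.*

1. *For GIN, the worst-case recovery time is $\min(f,j)$.*
2. *For DS, it is $j$, already for $f=1$.*
3. *For DS on datasets with $\mathcal P_j=\mathcal P_{j+1}$, it lies between $\min(f,j)$ and $\min(80f,j)$.*

By part 2, one collision can delay DS as long as resetting all embeddings to a constant. By part 3, this is impossible for large $j$ once WL has converged. Aggregation then acts on the colors as a self-adjoint operator, which confines the damage to $O(f)$ colors in every second layer.

**Labeled Graphs** A network cannot reconstruct the labels of two isolated nodes after merging them (see also Kummer et al., 2025b). For GIN, losing label distinctions is the only additional effect.

**Corollary 1 (Labeled graphs).** *Suppose a GIN with one-hot encoded input labels has $F\le k$ collisions in total. There is a labeling $l'$, obtained by at most $F$ identifications of two labels, such that some layer separates all nodes that $k-F$ rounds of WL separate when started from $l'$. If no layer merges nodes with different labels, no identification is needed.*

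## 3 WORKED EXAMPLE

We trace the construction of Theorem 2 for $t=5$. It contains one distinguished pair of each level $1,\dots,5$. The attacker merges the pair of level $1$ at layer $3$, and there is no other collision. An entry $1$ means that DS separates the pair. Bold zeros are caused by the attack.

| Layer | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Level 1 ($a,a'$) | 1 | 1 | **0** | 1 | 1 | 1 | 1 |
| Level 2 | 0 | 1 | 1 | **0** | 1 | 1 | 1 |
| Level 3 | 0 | 0 | 1 | 1 | **0** | 1 | 1 |
| Level 4 | 0 | 0 | 0 | 1 | **0** | **0** | 1 |
| Level 5 ($u,v$) | 0 | 0 | 0 | 0 | **0** | **0** | **0** |

The attacked pair recovers immediately, but $u$ and $v$ are never separated. A GIN with one collision separates them in at least two of the layers $5,6,7$.

**Implications for Practitioners** The numbers $f_j$ can be computed from one forward pass over a dataset. For GIN on unlabeled graphs, their sum $F$ certifies the expressivity of $k-F$ WL rounds, so one spare layer absorbs one collision. For DS, a network that is injective except for a single merge may retain only about $k/2$ rounds. Keeping a node's own features distinguishable therefore improves robustness even where it adds no expressivity.

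## 4 CONCLUSION

In the worst case, $F$ collisions subtract $F$ from the usable depth of GIN and divide that of DS by about $F+1$. The node-level bounds are exact, as is the graph-level bound for GIN. Individual networks can be more robust than these universal guarantees. Flips outside the output matrices are covered only through the collisions they cause.

We have not closed the gap between $t-1$ and $t-3$ in Theorem 3 or optimized the constant in Theorem 4. Our DS examples have large degrees, and whether the separation persists at bounded degree remains open.

## References

Aamand, A., Chen, J. Y., Indyk, P., Narayanan, S., Rubinfeld, R., Schiefer, N., Silwal, S., and Wagner, T. (2022). Exponentially improving the complexity of simulating the Weisfeiler-Lehman test with graph neural networks. *NeurIPS*. arXiv:2211.03232.

Amir, T., Gortler, S. J., Avni, I., Ravina, R., and Dym, N. (2023). Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*. arXiv:2306.06529.

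Bacellar, A. T. L., et al. (2026). From arithmetic to logic: The resilience of logic and lookup-based neural networks under parameter bit-flips. arXiv:2603.22770.

Bause, F. and Kriege, N. M. (2022). Gradual Weisfeiler-Leman: Slow and steady wins the race. *Learning on Graphs*. arXiv:2209.09048.

Cai, J.-Y., Fürer, M., and Immerman, N. (1992). An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12(4).

Grohe, M. (1999). Equivalence in finite-variable logics is complete for polynomial time. *Combinatorica*, 19(4).

Kummer, L., Moustafa, S., Schrittwieser, S., Gansterer, W., and Kriege, N. (2024). Attacking graph neural networks with bit flips: Weisfeiler and Leman go indifferent. *KDD*. arXiv:2311.01205.

Kummer, L., Gansterer, W. N., and Kriege, N. M. (2025a). On the relationship between robustness and expressivity of graph neural networks. *AISTATS*. arXiv:2504.13786.

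Kummer, L., Moustafa, S., Ehrlich, A., Bause, F., Suess, N., Gansterer, W. N., and Kriege, N. M. (2025b). Weisfeiler and Leman go gambling: Why expressive lottery tickets win. *ICML*. arXiv:2506.03919.

Xu, K., Hu, W., Leskovec, J., and Jegelka, S. (2019). How powerful are graph neural networks? *ICLR*.

## A PROOFS

**Proof of Lemma 1** For $t=0$, both sides partition nodes by degree. For $t\ge1$, the partition $R_0(\mathcal P_t)$ refines $R_0(\mathcal P_{t-1})$, which equals $\mathcal P_t$ by induction. Two nodes in one class of $R_0(\mathcal P_t)$ therefore have the same own color. Removing it from their closed neighborhoods shows that they share a class of $R(\mathcal P_t)$. The converse is immediate. ∎

**Proof of Lemma 2** We build the layers in order. We maintain that, under the intended attack, the MLP outputs of layer $j$ are one-hot encodings of $\mathcal Q_j$. The initial embedding $1$ encodes $\mathcal Q_0$.

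There are finitely many attacks on the earlier output matrices, so only finitely many pairs (own embedding, neighbor sum) can reach layer $j$. For GIN, choose $\epsilon^{(j)}$ so that distinct pairs give distinct aggregates. Any two pairs exclude at most one value.

Let $Z$ be the finite set of possible aggregates, and let $\mathbf z_1,\dots,\mathbf z_r$ be those under the intended attack. They correspond to the classes of $R(\mathcal Q_{j-1})$, or of $R_0(\mathcal Q_{j-1})$ for DS. In each class of $\mathcal Q_j$, choose a representative $\mathbf z_p$. Set $\phi(\mathbf z_p)=\mathbf e_p\in\mathbb R^n$, and set $\phi(\mathbf z_i)=\mathbf e_i+\mathbf e_p$ for the other aggregates of that class. These $r\le n$ vectors are linearly independent.

Extend $\phi$ to $Z$ one point at a time, each time choosing a positive vector outside all spans of at most $n-1$ earlier values. Then any $n$ or fewer values of $\phi$ are independent. A ReLU MLP computes $\phi$ on $Z$: project $Z$ injectively to a line and interpolate piecewise linearly. Append the layer $\mathrm{ReLU}\circ\mathbf I$, which leaves these nonnegative values unchanged. Definition 2 now holds at layer $j$.

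For each of the $f_j$ non-representatives $\mathbf z_i$, flip the lowest bit of the entry $\mathbf I_{ii}$. This zeroes coordinate $i$ and maps every aggregate to the unit vector of its representative. ∎

**Function Spaces** Let $L_s\subseteq\mathbb R^V$ consist of the functions that are constant on the classes of $\mathcal P_s$. To a pair of nodes or graphs we associate the linear functional

$$\nu(g)=g(u)-g(v)\qquad\text{or}\qquad \nu(g)=\sum_{w\in V(G)}g(w)-\sum_{w\in V(H)}g(w).$$

The pair has level $t\ge1$ exactly if $\nu$ vanishes on $L_{t-1}$ but not on $L_t$.

**Lemma 3 (Linear description of an attack).** *For an attack of cost at most $F$ in either model, there are subspaces $U_0=L_0$ and $U_j,B_j$ for $1\le j\le k$ such that:*

*(i) $L_0\subseteq U_j\subseteq B_j\subseteq L_j$ and $\sum_j(\dim B_j-\dim U_j)\le F$.*

*(ii) $(\mathbf A+\mathbf I)U_{j-1}\subseteq B_j$. Moreover, $L_{s-1}\subseteq U_{j-1}$ implies $L_s\subseteq B_j$.*

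*(iii) For GIN, $U_{j-1}\subseteq B_j$.*

*(iv) If layer $j$ hides a pair, its functional vanishes on $U_j$. For graphs in the flip model, equal sums of embeddings suffice.*

*Proof.* In the collision model, let $U_j$ be the functions constant on the classes of $\mathcal Q_j$. Let $B_j$ be those constant on the classes of $R(\mathcal Q_{j-1})$, or of $R_0(\mathcal Q_{j-1})$ for DS. Then $\dim B_j-\dim U_j=f_j$.

In the flip model, let $U_j$ be the span of the coordinate functions of $v\mapsto\mathbf h_v^{(j)}$. Let $B_j$ be the functions that depend only on a node's aggregate at layer $j$. By Definition 2, the coordinates of the intact layer, applied to these aggregates, span $B_j$. Each flip in the output matrix changes at most one coordinate function. Hence $\dim B_j-\dim U_j$ is at most the number of flips in layer $j$. The fixed coordinate gives $L_0\subseteq U_j$. For GIN, the aggregate determines the own embedding and hence also the neighbor sum.

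In both models, $B_j\subseteq L_j$ by induction on $j$. This proves (i). Statements (iii), (iv) and the first half of (ii) follow directly from the definitions of the spaces.

Finally, $B_j$ consists of all functions constant on the classes of some partition. If it contains $(\mathbf A+\mathbf I)L_{s-1}$, this partition refines $R_0(\mathcal P_{s-1})=\mathcal P_s$. Thus $L_s\subseteq B_j$. ∎

We say that layer $j$ *damages level* $s\ge1$ if

$$U_j+(L_{s-1}\cap B_j)\ \ne\ U_j+(L_s\cap B_j).$$

Let $\Lambda_j$ be the set of these levels. The spaces $U_j+(L_s\cap B_j)$, $s\ge0$, form a chain from $U_j$ to $B_j$. Therefore

$$|\Lambda_j|\le\dim B_j-\dim U_j\qquad\text{and}\qquad\sum_j|\Lambda_j|\le F.\tag{1}$$

**Proof of Theorem 1** Call $s\in\{1,\dots,t\}$ *missing* from a space $U\supseteq L_0$ if $L_s\not\subseteq L_{s-1}+U$. None of the levels $1,\dots,s$ is missing exactly if $L_s\subseteq U$. Let $\mu_j$ be the number of levels missing from $U_j$.

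By (iii), every level missing from $B_j$ is missing from $U_{j-1}$. By (ii), the lowest level missing from $U_{j-1}$, if there is one, is not missing from $B_j$. If $s$ is not missing from $B_j$ and $s\notin\Lambda_j$, then

$$L_s=L_{s-1}+(L_s\cap B_j)\subseteq L_{s-1}+U_j,$$

so $s$ is not missing from $U_j$. Together, these facts give

$$\mu_j\le\mu_{j-1}-\mathbb 1[\mu_{j-1}>0]+|\Lambda_j|.\tag{2}$$

Summing (2) and using (1) and $\mu_k\ge\mathbb 1[\mu_k>0]$, we obtain

$$\big|\{0\le j\le k: L_t\not\subseteq U_j\}\big|\le\mu_0+F.\tag{3}$$

WL remains stable after any round without a change. Hence $L_0\subsetneq\dots\subsetneq L_{\mu_0}=L_t$ with $\mu_0\le t$. By (i), all layers $j<\mu_0$ are counted in (3). Thus $L_t\subseteq U_j$ for all but at most $F$ of the layers $t,\dots,k$. By (iv), such a layer hides no pair of level at most $t$, whether of nodes or of graphs.

For tightness, let $G$ consist of two paths with $2t-1$ and $2t+1$ nodes, and let $H$ consist of two paths with $2t$ nodes each. The round-$r$ color of a node at distances $p,p'$ from the ends of its path encodes exactly the multiset $\{\!\{\min(p,r),\min(p',r)\}\!\}$. The two centers in $G$ therefore have level $t$.

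For $r<t$, the color is determined by $\min(p,p',r)$, and each value below $r$ occurs twice per path. So $G$ and $H$ have equal color multisets. In round $t$, the color $\{\!\{t,t\}\!\}$ occurs only in $G$. Hence $G,H$ also have level $t$.

Merge the two degree classes in each of the first $k-t+1$ layers. These layers produce $\mathcal P_0$, and the remaining ones produce $\mathcal P_1,\dots,\mathcal P_{t-1}$. Both pairs are hidden throughout, and Lemma 2 realizes the attack at cost $k-t+1$. ∎

**Proof of Theorem 2, Part 1** Let $\nu$ be the functional of the pair, and set $\nu'(g)=\nu((\mathbf A+\mathbf I)g)$. By Lemma 1, $\nu'$ vanishes on $L_{t-2}$ but not on $L_{t-1}$. We charge each layer $i\in\{t,\dots,k\}$ that hides the pair to some $(j,\ell)$ with $\ell\in\Lambda_j$, using the first of the following cases that applies.

*Case 1: $L_{t-2}\not\subseteq U_{i-2}$.* Take the least $s\in\{1,\dots,t-2\}$ with $L_s\not\subseteq U_{i-t+s}$, and put $j=i-t+s$. Then $L_{s-1}\subseteq U_{j-1}$, so $L_s\subseteq B_j$ by (ii). As $L_s\not\subseteq U_j$, layer $j$ damages a level $\ell\le s\le t-2$. Charge $i$ to $(j,\ell)$. Here $2\le i-j\le t-1$.

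*Case 2: $\nu$ vanishes on $B_i$.* By (ii), $\nu'$ vanishes on $U_{i-1}$, and hence on $U_{i-1}+L_{t-2}$. Since Case 1 does not apply, $L_{t-1}\subseteq B_{i-1}$. As $\nu'$ does not vanish on $L_{t-1}$, we have $t-1\in\Lambda_{i-1}$. Charge $i$ to $(i-1,t-1)$.

*Case 3: $\nu$ does not vanish on $B_i$.* It does vanish on $U_i+L_{t-1}$, so $U_i+(L_{t-1}\cap B_i)\ne B_i$. Thus layer $i$ damages a level $\ell\ge t$. Charge $i$ to $(i,\ell)$.

The three cases use disjoint ranges of $\ell$. A pair $(j,\ell)$ is charged at most $t-2$ times in Case 1 and at most once in the other cases. Since $t\ge3$, the claim follows from (1). ∎

**Proof of Theorem 2, Part 2**

*The circuit.* Let $\mathcal T$ consist of the *types* $x_i^\alpha$ for $1\le i\le t$ and $y_i^{\beta\gamma\delta}$ for $4\le i\le t$, where $\alpha,\beta,\gamma,\delta\in\{0,1\}$. Each type $\tau$ has a multiset $I(\tau)$ of inputs:

$$I(x_1^0)=\emptyset,\qquad I(x_1^1)=\{\!\{x_1^0\}\!\},\qquad I(x_2^\alpha)=\{\!\{x_1^\alpha\}\!\},\qquad I(x_3^\alpha)=\{\!\{x_2^\alpha\}\!\},$$

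and, for $i\ge4$,

$$I(y_i^{\beta\gamma\delta})=\{\!\{x_1^\beta,x_2^\gamma,x_{i-2}^\delta\}\!\},\qquad I(x_i^\alpha)=\{\!\{y_i^{\beta\gamma\delta}:\beta+\gamma+\delta\equiv\alpha \bmod 2\}\!\}.$$

Let $I_{\tau\rho}$ be the multiplicity of $\rho$ in $I(\tau)$. Then $I_{\tau\tau}=0$ and $I_{\tau\rho}+I_{\rho\tau}\le2$.

*The graph.* Put $q=2k+3$. For each type $\tau$ and each *height* $\eta\in\{0,\dots,k+1\}$, create a clique $C(\tau,\eta)$ on $q$ nodes. For distinct types $\tau,\rho$, add regular bipartite graphs

- of degree $q-\eta(I_{\tau\rho}+I_{\rho\tau})$ between $C(\tau,\eta)$ and $C(\rho,\eta)$, once per unordered pair of types;
- of degree $(\eta+1)I_{\tau\rho}$ between $C(\tau,\eta)$ and $C(\rho,\eta+1)$, for each ordered pair and each $\eta\le k$.

These degrees lie between $0$ and $q$, so circulant bipartite graphs realize them. The first degree is always positive, and consecutive heights are joined because $I(x_1^1)\neq\emptyset$. The resulting graph $G$ is therefore connected. It has fewer than $10t(k+2)q$ nodes.

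For $\eta\le k$ and $\rho\ne\tau$, a node of $C(\tau,\eta)$ has

$$q-\eta(I_{\tau\rho}+I_{\rho\tau})+(\eta+1)I_{\tau\rho}+\eta I_{\rho\tau}=q+I_{\tau\rho}$$

neighbors of type $\rho$. Its closed neighborhood thus consists of $q$ copies of every type, together with $I(\tau)$.

Edges change the height by at most one. By induction on $j\le k$, the round-$j$ color and the layer-$j$ embedding of a node of height at most $k+1-j$ depend only on its type. We call them the color and embedding of that type.

The $q$ copies of every type are common to all these neighborhoods. By Lemma 1, two types have the same color in round $j$ if and only if their inputs have the same color multiset in round $j-1$. In every DS network, the "if" direction holds for embeddings.

*The signals.* Let $\chi_i(j)=1$ if $x_i^0$ and $x_i^1$ have different colors in round $j$. Set $\chi_i(j)=0$ otherwise, including for $j\le0$. Then $\chi_1(j)=1$ for $j\ge1$, and

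$$\chi_i(j)=\begin{cases}\chi_{i-1}(j-1),& i=2,3,\\ \chi_1(j-2)\,\chi_2(j-2)\,\chi_{i-2}(j-2),& i\ge4.\end{cases}\tag{4}$$

The first line is immediate. The second holds for $j\le1$ because both types have four inputs. For $j\ge2$, assign a distinct indeterminate to each color of round $j-2$, and let $X_r^\alpha$ be the one for the color of $x_r^\alpha$. Two types $y_i^{\beta\gamma\delta}$ have equal colors in round $j-1$ exactly if their monomials $X_1^\beta X_2^\gamma X_{i-2}^\delta$ agree. So $\chi_i(j)=1$ exactly if

$$\sum_{\beta,\gamma,\delta}(-1)^{\beta+\gamma+\delta}X_1^\beta X_2^\gamma X_{i-2}^\delta=(X_1^0-X_1^1)(X_2^0-X_2^1)(X_{i-2}^0-X_{i-2}^1)$$

is a nonzero polynomial. This proves (4). By induction, $\chi_i(j)=1$ exactly for $j\ge i$. Choose $u,v,a,a'$ at height $0$ with types $x_t^0,x_t^1,x_1^0,x_1^1$, respectively. Then $u,v$ have level $t$.

*The attack.* Define $\hat\chi_i(j)$ in the same way from the embeddings of an arbitrary DS network. Then (4) holds for $\hat\chi$ with "$\le$". Indeed, if one of the three input pairs agrees at layer $j-2$, toggling its bit matches even with odd triples and preserves their embeddings at layer $j-1$.

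In particular, $\hat\chi_2(j)\le\hat\chi_1(j-1)$. Induction on $i$ in steps of two, starting from $i=3$ and $i=4$, gives

$$\hat\chi_i(j)\le\prod_{r=2}^{i-1}\hat\chi_1(j-r)\qquad(i\ge3).\tag{5}$$

Put $p=t-2$, and suppose that $a,a'$ are hidden in the layers $p,2p,\dots,Fp$. For $i=t$, the product in (5) ranges over $p$ consecutive integers, so one of them is a multiple of $p$. If $j-2<(F+1)p$, this multiple is nonpositive or an attacked layer. Hence

$$\hat\chi_t(j)=0\qquad\text{for all } j\le\min(k,\;Fp+t-1).\tag{6}$$

For $F=F^*$ we have $k-t+1\le Fp\le k-2$. The attacked layers therefore exist, and (6) covers all layers.

Finally, $a$ and $a'$ have different degrees, so they lie in different classes of every partition $R_0(\mathcal Q)$. Merging these two classes is one collision. Lemma 2 realizes the attack at cost $F^*$, and Part 1 excludes any smaller cost. ∎

**Proof of Theorem 3** Part 1 was shown in the proof of Theorem 1.

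For Part 2, let $\nu$ be the functional of the graphs, and suppose it vanishes on $U_i$ with $i\ge t$. If $L_{t-1}\subseteq U_{i-1}$, then $L_t\subseteq B_i$. Since $\nu$ vanishes on $U_i+L_{t-1}$ but not on $L_t$, we have $t\in\Lambda_i$ and charge $i$ to $(i,t)$.

Otherwise, take the least $s\in\{1,\dots,t-1\}$ with $L_s\not\subseteq U_{i-t+s}$, and put $j=i-t+s$. As in Case 1 above, layer $j$ damages a level $\ell\le t-1$. Charge $i$ to $(j,\ell)$, noting that $1\le i-j\le t-1$. No pair is charged more than $t-1$ times, so (1) gives $k-t+1\le(t-1)F$. The statement on readouts follows from Lemma 3(iv).

For Part 3, construct $G,a,a'$ as in Theorem 2 with $t-1$ in place of $t$. Choose distinct $u,u'\in C(x_{t-1}^0,0)$ and distinct $v,v'\in C(x_{t-1}^1,1)$. No edge joins these two cliques. Obtain $H$ by replacing the edges $uu'$ and $vv'$ with $uv'$ and $vu'$. The graph $H$ is simple and connected.

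If the four nodes have a common embedding in $G$ at each of the layers $0,\dots,j$, the exchange alters no aggregate in the layers $1,\dots,j+1$. By induction, each node then has the same embedding in $G$ and $H$ through layer $j+1$. The same holds for WL colors.

The four colors agree through round $t-2$, so $G$ and $H$ are colored identically through round $t-1$. In that round, $u,u'$ have one color and $v,v'$ have another. The graph $H$ has two more edges between these colors than $G$. This edge count is determined by the color multiset of round $t$, so $G,H$ have level $t$.

Under the attack, (6) with $t-1$ in place of $t$ shows that the four embeddings agree through layer $\min(k,F'(t-3)+t-2)\ge k-1$. Hence all layers hide $G,H$. Lemma 2 realizes the attack at cost $F'$. ∎

**Proof of Theorem 4** By Lemma 1, in both architectures $\mathcal Q_j$ arises from $\mathcal P_j$ by at most $f$ merges.

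*Part 1.* Use (2) with $t=j$. Since $B_j=L_j$, we have $\mu_j\le\min(f,j)$. Each later layer decreases this number until it is zero.

For tightness, take the path on $2j+1$ nodes. Here $|\mathcal P_s|=s+1$ for $s\le j$, and $\mathcal P_j=\mathcal P_{j+1}$. With $r=\min(f,j)$ merges we obtain $\mathcal Q_j=\mathcal P_{j-r}$, and either architecture needs $r$ layers to recover. This also proves the lower bound in Part 3.

*Part 2.* Since $\mathcal Q_j$ refines $\mathcal P_0$, Lemma 1 shows that $\mathcal Q_{2j}$ refines $\mathcal P_j$. Conversely, take the graph of Theorem 2 with $t=j$ and $k=2j$, and merge $a,a'$ at layer $j$. Then $\hat\chi_1(j)=\hat\chi_2(j+1)=0$. By (5), $\hat\chi_j(j+r)=0$ for $2\le r\le j-1$. So none of $\mathcal Q_j,\dots,\mathcal Q_{2j-1}$ refines $\mathcal P_j$.

*Part 3.* It remains to prove the upper bound $80f$. Put $\mathcal P=\mathcal P_j$. Since $R_0(\mathcal P)=\mathcal P$, each $\mathcal Q_{j+r}$ is a coarsening of $\mathcal P$. We regard it as a partition of the colors of $\mathcal P$ into *blocks*.

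For colors $x,y$, let $n_x$ be the number of nodes of color $x$. Let $M_{xy}$ be the number of nodes of color $y$ in the closed neighborhood of a node of color $x$. This is well defined by stability, and double counting gives $n_xM_{xy}=n_yM_{yx}$. Thus $\mathbf z\mapsto\mathbf z\mathbf M$ is self-adjoint for the inner product $\langle\mathbf z,\mathbf z'\rangle=\sum_xz_xz'_x/n_x$.

Let $\mathbf z=\mathbf e_x-\mathbf e_y$ with $x\ne y$. The rows of $\mathbf M$ are distinct because $R_0(\mathcal P)=\mathcal P$, so $\mathbf z\mathbf M\ne0$. A self-adjoint operator has the same kernel as its positive powers. Hence $\langle\mathbf z\mathbf M^{2s},\mathbf z\rangle=\|\mathbf z\mathbf M^s\|^2>0$ for all $s\ge0$, and

$$(\mathbf e_x-\mathbf e_y)\mathbf M^{2s}\ \text{ has a nonzero entry at } x \text{ or at } y.\tag{7}$$

For a coarsening $\mathcal Q$, let $K(\mathcal Q)$ be the span of the vectors $\mathbf e_x-\mathbf e_y$ with $x,y$ in a common block. Equivalently, it consists of the vectors summing to zero on each block. Colors $x,y$ share a block of $R_0(\mathcal Q)$ exactly if $(\mathbf e_x-\mathbf e_y)\mathbf M\in K(\mathcal Q)$. Writing $K_r=K(\mathcal Q_{j+2r})$, we obtain

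$$K_r\mathbf M^{2s}\subseteq K_{r-s}\qquad(0\le s\le r).\tag{8}$$

Let $S_r$ be the union of the non-singleton blocks of $\mathcal Q_{j+2r}$. Vectors in $K_r$ are supported on $S_r$, and $|S_0|\le2f$. Put $T=20f$ and $Y=S_T\cup\dots\cup S_{2T}$. We first show that $|Y|\le20f$.

By (7) and (8) with $s=r$, every block of $\mathcal Q_{j+2r}$ has at most one color outside $S_0$. So $|S_r\setminus S_0|\le2f$, and each color in $S_r\setminus S_0$ shares its block with a color of $S_0$. Call a color outside $S_0$ *frequent* if it lies in at least $T/4$ of the sets $S_1,\dots,S_{2T}$. There are at most $2T\cdot2f/(T/4)=16f$ frequent colors.

Call $y\notin S_0$ a *partner* of $x\in S_0$ if they share a block of $\mathcal Q_{j+2r}$ for some $r\in\{T,\dots,2T\}$. Let $y\ne y'$ be partners of $x$, with indices $r$ and $r'$. Then $\mathbf e_y-\mathbf e_{y'}\in K_r+K_{r'}$. By (7) and (8), for each $s\in\{1,\dots,T\}$, one of $y,y'$ lies in $S_{r-s}\cup S_{r'-s}$.

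Each membership of $y$ or $y'$ in a set $S_i$ accounts for at most two values of $s$. There are thus at least $T/2$ such memberships, so $y$ or $y'$ is frequent. Hence each color of $S_0$ has at most one partner that is not frequent. Every color of $Y\setminus S_0$ is a partner, so

$$|Y|\le2f+2f+16f=20f.$$

Now suppose that $\mathcal Q_{j+4T}\ne\mathcal P$. Then $\mathcal Q_{j+2r}\neq\mathcal P$ for all $r\le2T$. Let $\lambda_r$ be the least $s$ such that $\mathcal Q_{j+2r}$ does not refine $\mathcal P_s$. Two colors in $S_r$ are then first separated in round $\lambda_r$. Since $\mathcal Q_{j+2r}$ refines $\mathcal P_{\lambda_r-1}$, Lemma 1 gives $\lambda_{r+1}>\lambda_r$.

The nested WL partitions, restricted to $Y$, therefore gain a class in each of the $T+1$ rounds $\lambda_T,\dots,\lambda_{2T}$. This requires $|Y|\ge T+2>20f$, a contradiction. Hence $\mathcal Q_{j+80f}=\mathcal P$. ∎

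**Proof of Corollary 1** Here $\mathcal Q_0$ is the partition by labels. Process the $F$ merges in order. Whenever two merged classes carry different current labels, identify these labels. Since $R(\mathcal Q)$ refines $\mathcal Q$, each class always carries a single current label. Every $\mathcal Q_j$ thus refines the final labeling $l'$.

Define $L_s$ by WL started from $l'$, and define $U_j$ (including $U_0$) and $B_j$ from the partitions as in the collision model. Then $L_0\subseteq U_j$ and $U_{j-1}\subseteq B_j$. Since $R$ preserves refinement, $L_{s-1}\subseteq U_{j-1}$ implies $L_s\subseteq B_j$. Together with (1), these are the only facts used to derive (3).

For $t=k-F$, at most $\mu_0+F\le k$ of the $k+1$ layers fail to satisfy $L_t\subseteq U_j$. Some layer therefore satisfies it. ∎
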